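\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Rev}{Rev}

\begin{document}

\title{\textbf{THE COST OF FAIRNESS IN THE MUSEUM PASS PROBLEM WITH CONSORTIA}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add visitor demand to the museum pass problem with consortia and ask by what factor a group of museums can raise its income by leaving to sell its own pass. Visitors have additive, positive and arbitrarily correlated values, admission is costless, and consortia are disjoint. With $m$ museums, the smallest factor that can be guaranteed in every market is asymptotically $\ln m$ if consortia divide their revenue in proportion to stand-alone prices, $\ln\ln m$ if they divide it equally, and $\ln\ln\ln m$ if they divide it in proportion to stand-alone revenues. No method that gives equal shares to members of a consortium with identical demand improves on the last figure. The lower bounds hold even if an informed planner designs the consortia. Explicit rules attain them when the museums form the consortia themselves. If values are independent, the revenue-based rule then limits the factor to $8$, whatever selling mechanism the group uses.
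\end{abstract}

\section{Introduction}

\citet{GZ01,GZ03} asked how a group of museums should share the revenue from a common pass. Much of the subsequent work, such as \citet{BM15}, answers with axioms. \citet{GMS24} observed that the museums in a city program often belong to smaller consortia that sell passes of their own. They proposed four rules that divide revenue first among consortia and then inside each one, either equally or in proportion to prices, and they studied how fairness can be combined with resistance to manipulation.

In these models the sales and the consortia are data. The models therefore cannot tell whether a rule keeps the program together, which depends on what a group of museums would earn with a pass that is not on sale. Nor can they tell which consortia a rule leads the museums to form. The concern is a practical one. Using survey data on music bundles, \citet{SW13} found that the sharing schemes that can be computed from consumption data fail to keep all participants in the bundle. In this paper we determine how far fair treatment inside consortia is compatible with protection against secession, and we give a rule that reaches the limit.

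In our model, a \emph{market} is a population of visitors with additive, positive values for $m$ museums. Values may be correlated in any way, and admission is costless. The program sells individual tickets, passes for disjoint consortia, and a general pass. The \emph{secession factor} of an allocation is the largest ratio between what a group could earn with its own pass and what it receives. The \emph{cost} of an axiom is the smallest secession factor that can be guaranteed in every market while respecting it, when the consortia, the selling prices and the division among consortia may all be chosen freely.

Our main result (Theorem \ref{thm:cost}) gives the cost of four axioms up to a factor $1+o(1)$ as $m\to\infty$.
\begin{center}
\begin{tabular}{ll}
\toprule
Division inside each consortium & Cost\\
\midrule
in proportion to stand-alone prices & $\ln m$\\
in equal shares & $\ln\ln m$\\
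in proportion to stand-alone revenues & $\ln\ln\ln m$\\
in any way that treats museums with identical demand equally & $\ln\ln\ln m$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows are the principles behind the rules of \citet{GMS24}, with stand-alone prices as the reference in the first. They are exponentially far apart, and neither is optimal. The last row is an impossibility result: even a very weak form of symmetry excludes every constant guarantee. The third row says that a simple principle is asymptotically optimal among all symmetric ones.

No planner is needed to reach these bounds. For each of the first three principles we define a two-stage rule under which every sequence of profitable regroupings ends in a stable structure, and every stable structure meets the bound (Theorem \ref{thm:stable}). For the revenue-based rule the secession factor is below $8$ whenever $m\le 10^{100}$. Among symmetric rules that give each consortium what it could earn alone, this rule also asymptotically minimizes the worst-case loss of revenue from self-organization (Theorem \ref{thm:eff}). If values are independent, its factor is at most $8$ for every $m$, even against groups that use arbitrary selling mechanisms (Theorem \ref{thm:ind}).

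Section 2 sets up the model, Section 3 defines the rules, and Section 4 states the axioms. Section 5 contains the results. Section 6 relates them to earlier work and discusses their limits. Auxiliary lemmas are in Appendix A.

\section{The consortia model with demand}

For a vector $y$ indexed by museums we write $y(S)=\sum_{i\in S}y_i$, and for a random vector $Y$ we write $Y_S=\sum_{i\in S}Y_i$. All random variables are non-negative and take finitely many values. For such a variable $V$, let
$$
B(V)=\max_{\pi>0}\ \pi\Pr[V\ge \pi]
$$
be the revenue from the best posted price. Let $H_n=\sum_{j=1}^n 1/j$.

A \textbf{market} is a pair $(M,X)$, where:
\begin{itemize}
\item $M=\{1,\dots,m\}$ is the set of \textbf{museums}, which have no costs.
\item $X=(X_1,\dots,X_m)$ is the vector of \textbf{values} of a visitor drawn from a population of mass one. Each $X_i$ is strictly positive, and access to $S\subseteq M$ is worth $X_S$.
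\end{itemize}
A group $S$ that sells a single pass on its own earns $b(S)=B(X_S)$. By additivity, this does not depend on what the other museums do. The \textbf{stand-alone revenue} of museum $i$ is $r_i=b(\{i\})$, and its \textbf{stand-alone price} $p_i$ is the lowest price that earns $r_i$. Two museums have \textbf{identical demand} if their values have the same distribution.

A \textbf{structure} is a partition $P$ of $M$ into \textbf{consortia}, and $P^{(i)}$ is the consortium of museum $i$. Given $P$, the program sets non-negative prices for a general pass, a pass for each consortium and a ticket for each museum. The pass of a one-museum consortium is its ticket. Each visitor buys a collection of passes and tickets that maximizes her surplus, breaking ties in favor of the larger payment. Since her values are positive, she visits every museum to which she has access.

Let $W(P)$ be the largest revenue that the program can obtain.\footnote{The maximum exists: prices can be confined to a compact set, and the tie-breaking convention makes revenue upper semicontinuous.} Then
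\begin{equation}\label{eq:W}
\max\Big\{b(M),\ \sum_{A\in P}b(A),\ r(M)\Big\}\ \le\ W(P)\ \le\ b(M)+\sum_{A\in P:\,|A|\ge2}b(A)+r(M).
\end{equation}
For the first inequality, sell one tier and price the other two out of the market. For the second, note that nobody buys a pass for $S$ at a price above $X_S$, so this pass collects at most $b(S)$. In particular, the ticket of museum $i$ never collects more than $r_i$.

An \textbf{outcome} is a triple $(P,t,z)$. Here $P$ is a structure, $t_i\in[0,r_i]$ is the ticket income that museum $i$ keeps, and $z_i\ge0$ is its share of the pooled revenue. The \textbf{allocation} $x=t+z$ must satisfy $x(M)\le W(P)$. Its \textbf{secession factor} is
$$
\lambda(x)=\max_{\varnothing\ne S\subseteq M}\frac{b(S)}{x(S)},
$$
which is infinite if some $x_i$ is zero. The same factor bounds the gain of a group that sells several disjoint passes. By \eqref{eq:W}, a group $S$ that runs a full three-tier program earns at most $3\lambda(x)x(S)$.

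A \textbf{rule} assigns to each market and structure $P$ an outcome $(P,t,z)$, whose allocation we denote by $x(P)$. In a \textbf{regrouping} of $P$, the members of a non-empty set $S$ leave their consortia and form one or more consortia among themselves, while what remains of each old consortium stays together. If $P'$ is the new structure, the regrouping is \textbf{profitable} when $x_i(P')>x_i(P)$ for all $i\in S$. A structure is \textbf{stable} if it has no profitable regrouping. This is the $\delta$-stability of \citet{HK83}. Museums thus take into account how a regrouping changes the revenue of the whole program and their part of it.

\section{Constrained allocation mechanisms}

The rules we propose use a vector $w$ of positive weights. In the first stage, $W(P)$ is divided among consortia in proportion to their weights, subject to each consortium receiving at least what its pass would earn alone. In the second stage, each consortium divides its award in proportion to the weights of its members.

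\medskip
\noindent\textbf{Constrained rule with weights $w$}: For each structure $P$ and each $i\in M$, $t_i=0$ and
$$
x_i(P)=w_i\max\left\{\frac{b(P^{(i)})}{w(P^{(i)})},\ \theta(P)\right\},
$$
where $\theta(P)$ is the smallest non-negative number for which the awards add up to $W(P)$.
\medskip

The number $\theta(P)$ exists by \eqref{eq:W} and continuity. We obtain the \textbf{constrained price rule} for $w_i=p_i$, the \textbf{constrained egalitarian rule} for $w_i=1$, and the \textbf{constrained revenue rule} for $w_i=r_i$. To divide a given total, the last one only needs to know what each ticket and each existing consortium pass earns when sold alone. It uses no information about groups that have not formed.

\begin{example}
Let $X$ be $(6,1,3)$ or $(3,4,3)$ with equal probability. Then $p=(3,4,3)$, $r=(3,2,3)$, and
$$
b(\{1,2\})=7,\qquad b(\{1,3\})=6,\qquad b(\{2,3\})=4,\qquad b(M)=10.
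$$
A general pass priced at $10$ extracts all the surplus, so $W(P)=10$ for every $P$. At $P=\{\{1,2\},\{3\}\}$, the constrained price, egalitarian and revenue rules give $(3,4,3)$, $(\frac72,\frac72,3)$ and $(\frac{21}5,\frac{14}5,3)$, respectively.

If all consortia are singletons, the constrained revenue rule gives $(\frac{15}4,\frac52,\frac{15}4)$. Museums $1$ and $2$ then receive $\frac{25}{4}<7$ and would rather secede. Both also gain by forming a consortium inside the program. The resulting structure $P$ is stable, and its secession factor is $1$.
\end{example}

\section{Normative framework: Fairness within consortia}

The first four axioms only restrict the division inside a consortium. A rule satisfies an axiom if all its outcomes do. Below, $i$ and $j$ are any two museums with $P^{(i)}=P^{(j)}$.

\medskip
\noindent\textbf{Price proportionality.} $z_i/p_i=z_j/p_j$.

\medskip
\noindent\textbf{Egalitarianism.} $z_i=z_j$.

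\medskip
\noindent\textbf{Revenue proportionality.} $z_i/r_i=z_j/r_j$.
\medskip

In our markets, the egalitarian-egalitarian and proportional-egalitarian rules of \citet{GMS24} produce egalitarian outcomes. So does every rule that satisfies their axioms of composition, dummy, and symmetry within consortia. Indeed, composition separates the sales of each ticket from the sales of passes, dummy awards each museum its own ticket sales, and the members of a consortium are symmetric in the remaining problem. Their other two rules produce price-proportional outcomes when the individual prices used as a reference are the stand-alone prices.

Each of the three axioms implies the following one.

\medskip
\noindent\textbf{Demand symmetry.} If $i$ and $j$ have identical demand, then $z_i=z_j$.
\medskip

This requirement only concerns partners that, on their own, would sell the same number of tickets at every price. It holds whenever a consortium ignores the names of its members and looks only at their stand-alone data.

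The last axiom is a participation constraint, which the constrained rules satisfy by construction. It is imposed only in Theorem \ref{thm:eff}.

\medskip
\noindent\textbf{Consortium rationality.} For each $A\in P$, $x(A)\ge b(A)$.
\medskip

The \textbf{cost} of an axiom is
$$
\Lambda(m)=\sup_{\text{markets with $m$ museums}}\ \ \inf_{\text{outcomes satisfying the axiom}}\ \lambda(x).
$$
We write $\Lambda^{\rm pr}$, $\Lambda^{\rm eg}$, $\Lambda^{\rm rev}$ and $\Lambda^{\rm sym}$ for the costs of the first four axioms. The infimum ranges over all structures, so a lower bound on the cost holds however the consortia come about.

\section{Stability of the rules and cost of the axioms}

For $n\ge1$, let $\Phi(n)$ be the solution $u\ge1$ of $u-\ln u=1+\ln n$. The function $\Phi$ is increasing and $\Phi(n)\sim\ln n$, where $\sim$ means that the ratio tends to one. Lemma \ref{lem:B}(a) shows that, for disjoint groups $S_1,\dots,S_n$,
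\begin{equation}\label{eq:merge}
b(S_1\cup\dots\cup S_n)\le\Phi(n)\sum_{l=1}^n b(S_l).
\end{equation}
All terms $o(1)$ below depend only on $m$.

\begin{theorem}\label{thm:stable}
In every market and under every constrained rule, each sequence of profitable regroupings is finite. Hence stable structures exist. If $x$ is the allocation at a stable structure and $k$ is any positive integer, then:
\begin{itemize}
\item[(a)] $\lambda(x)\le\Phi(m)$, whatever the weights.
\item[(b)] $\lambda(x)\le\big(e^{1/k}+\Phi(m)/m\big)\,\Phi\big(1+\lceil2k\ln m\rceil\big)$ under the constrained egalitarian rule.
\item[(c)] $\lambda(x)\le e^{1/k}\,\Phi\big(1+\lceil k\ln\Phi(m)\rceil\big)$ under the constrained revenue rule.
\end{itemize}
\end{theorem}

\begin{proof}
Call $\mu_i(P)=x_i(P)/w_i$ the \emph{rate} of museum $i$. Rates are constant on each consortium and are at least $\theta(P)$.

Suppose that $S$ profitably regroups $P$ into $P'$. Let $\bar\mu=\max_{i\in S}\mu_i(P')$ and $J=\{j:\mu_j(P)\ge\bar\mu\}$. Each $i\in S$ has $\theta(P)\le\mu_i(P)<\bar\mu$. Thus, if $j\in J$, the consortium $P^{(j)}$ does not meet $S$ and survives in $P'$. As $\mu_j(P)>\theta(P)$,
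$$
\mu_j(P)=\frac{b(P^{(j)})}{w(P^{(j)})}\le\mu_j(P').
$$
List the rates in non-increasing order. In passing from $P$ to $P'$, none of the first $|J|$ entries falls, and the next entry rises from below $\bar\mu$ to at least $\bar\mu$. The list increases lexicographically, so no structure can recur.

Now let $P$ be stable, and write $\mu_i=\mu_i(P)$. If a non-empty set $S$ formed one consortium, all its members would have rate at least $b(S)/w(S)$. Some member does not gain, so
\begin{equation}\label{eq:rate}
b(S)\le w(S)\max_{i\in S}\mu_i.
\end{equation}
In particular, $x_i\ge r_i$ for every $i$. Call $S$ \emph{homogeneous} if the rates of its members differ by a factor of at most $e^{1/k}$. For such a set, \eqref{eq:rate} gives $b(S)\le e^{1/k}x(S)$. Fix a non-empty group $T$.
\begin{itemize}
\item[(a)] By \eqref{eq:merge}, $b(T)\le\Phi(m)r(T)\le\Phi(m)x(T)$.

\item[(b)] Here $\mu_i=x_i$. Let $T_0=\{i\in T:x_i\le x(T)/m^2\}$. By (a), $b(T_0)\le\Phi(m)x(T)/m$. The other rates in $T$ lie in $(x(T)/m^2,x(T)]$, so $T\setminus T_0$ splits into at most $\lceil2k\ln m\rceil$ homogeneous sets. Apply \eqref{eq:merge} to these sets and $T_0$.

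\item[(c)] Here $\mu_i=x_i/r_i\ge1$. Let $T_0=\{i\in T:\mu_i\ge\Phi(m)\}$. By \eqref{eq:merge}, $b(T_0)\le\Phi(m)r(T_0)\le x(T_0)$. The other rates in $T$ lie in $[1,\Phi(m))$, so $T\setminus T_0$ splits into at most $\lceil k\ln\Phi(m)\rceil$ homogeneous sets. Apply \eqref{eq:merge} to these sets and $T_0$. \qedhere
\end{itemize}
\end{proof}

\begin{remark}
If $m\le10^{100}$, then $\Phi(m)<237$. Part (c) with $k=4$ gives $\lambda(x)\le e^{1/4}\Phi(23)<6e^{1/4}<8$.
\end{remark}

We now show that no choice of consortia and no division among them improves asymptotically on these bounds.

\begin{theorem}\label{thm:cost}
As $m\to\infty$,
$$
\Lambda^{\rm pr}(m)\sim\ln m,\qquad
\Lambda^{\rm eg}(m)\sim\ln\ln m,\qquad
\Lambda^{\rm rev}(m)\sim\Lambda^{\rm sym}(m)\sim\ln\ln\ln m.
$$
\end{theorem}

The proof uses markets of the following form. Let $L\ge400$ be an integer. The set $M$ contains $L$ disjoint \emph{districts} $D_1,\dots,D_L$, and the other museums are \emph{fillers}. Each district consists of $L$ \emph{blocks}, one of each \emph{level} $l=1,\dots,L$. A block of level $l$ has $n_l$ museums, where $n_{l+1}=n_l/L^3$. Give each museum of level $l$ the \emph{mass} $\nu_i=1/n_l$, and each filler mass $0$. Thus blocks have mass $1$ and $\nu(M)=L^2$.

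Such a market is \textbf{$L$-layered} if there are numbers $a_i>0$ with the following properties.
\begin{itemize}
\item[(L1)] $a(M)\le L+1$, $r_i\le4a_i$ for every museum, and $a_i\le\nu_i/L$ for every non-filler.
\item[(L2)] $b(S)\le3a(S)+H_L\max_c\nu(S\cap D_c)$ for every $S$.
\item[(L3)] If $S'\subseteq S$ consists of non-fillers of a single level, then
$$b(S)\le3a(S)+(1+L^{-1/2})\,\nu(S')+2\sqrt L\,H_L\,\nu(S\setminus S').$$
\item[(L4)] $b(S)\ge\nu(S)/4$ if $S$ lies in one block and $\nu(S)\ge1/L$.
\item[(L5)] $b(D_c)\ge(1-3/L)LH_L$ for every district.
\end{itemize}
So a block earns roughly $1$ on its own, while the $L$ blocks of a district earn about $L\ln L$ together. The difficulty is that the blocks have very different sizes. Equal shares in a district-wide consortium would leave almost nothing to the small ones.

\begin{proof}[Proof of Theorem \ref{thm:cost}]
For the upper bounds, apply Theorem \ref{thm:stable} to the three constrained rules, and let first $m$ and then $k$ tend to infinity. Since $\Lambda^{\rm sym}\le\Lambda^{\rm rev}$, it remains to bound $\Lambda^{\rm eg}$, $\Lambda^{\rm sym}$ and $\Lambda^{\rm pr}$ from below. We do so in three steps.

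\medskip
\noindent(i) \emph{Equal shares separate the levels.} Consider an outcome $(P,t,z)$ of an $L$-layered market such that $z_i=z_j$ for any two non-fillers in the same consortium. Suppose that
\begin{equation}\label{eq:H}
\text{each subset $S$ of a block with $\nu(S)\ge1/L$ has a member with } x_i\ge5\nu_i/L.
\end{equation}
We claim that, with an absolute implied constant,
\begin{equation}\label{eq:low}
W(P)\le L^2+O(L^{3/2}\ln L).
\end{equation}
By (L1) and (L2), $b(M)+r(M)\le7(L+1)+LH_L$ and $\sum_{A\in P}b(A)\le3(L+1)+L^2H_L$. Hence \eqref{eq:W} gives $x(M)\le2L^2H_L$.

Call a non-filler $i$ \emph{underpaid} if $z_i<\nu_i/L$, \emph{overpaid} if $z_i\ge L^2\nu_i$, and \emph{regular} otherwise. An underpaid museum has $x_i\le r_i+z_i<5\nu_i/L$ by (L1). By \eqref{eq:H}, the underpaid museums have mass less than $1/L$ in each block, and so at most $L$ in total. The overpaid museums have total mass at most $x(M)/L^2\le2H_L\le L$.

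A regular museum of level $l$ has $z_i\in[1/(Ln_l),\,L^2/n_l)$. These intervals are disjoint, because $L^2/n_l=1/(Ln_{l+1})$. Therefore the regular members of a consortium all have the same level. Apply (L3) to each consortium, with its regular members as $S'$, and add:
$$
\sum_{A\in P}b(A)\le3(L+1)+(1+L^{-1/2})L^2+2\sqrt L\,H_L\cdot2L.
$$
Together with \eqref{eq:W} and the bound on $b(M)+r(M)$, this proves \eqref{eq:low}.

\medskip
\noindent(ii) \emph{Egalitarianism and demand symmetry.} For egalitarianism, take the $L$-layered market of Lemma \ref{lem:layer}(a), where $\ln L\sim\ln\ln m$. For demand symmetry, take that of Lemma \ref{lem:layer}(b), where $\ln L\sim\ln\ln\ln m$ and all non-fillers have identical demand. In either case, an outcome that satisfies the axiom gives equal shares to the non-fillers of a consortium. It suffices to show that $\lambda(x)\ge(1-o(1))\ln L$.

This is clear if $\lambda(x)>L/20$. Otherwise, let $S$ be a subset of a block with $\nu(S)\ge1/L$. By (L4), $x(S)\ge b(S)/\lambda(x)\ge5\nu(S)/L$. So \eqref{eq:H} holds, and with it \eqref{eq:low}. Some district then receives at most $W(P)/L\le(1+o(1))L$. By (L5) it can earn $(1-o(1))L\ln L$, as required.

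\medskip
\noindent(iii) \emph{Price proportionality.} Let $m$ be large, and put
$$
k=\lceil\ln m\rceil,\qquad n=\lfloor m/k^2\rfloor,\qquad U=\lfloor n/k^3\rfloor,\qquad\sigma=1+1/k.
$$
Then $H_U\sim\ln m$ and $H_U\le k$. Choose $k^2$ disjoint districts $D_c$ of $n$ museums each. Fewer than $k^2$ museums are left out.

For $c\le k^2$, let the coordinates of $Y^c$ be independent harmonic variables of order $U$ (see Appendix A) on $D_c$, and zero elsewhere. For $i\in M$, let $Y^{k^2+i}$ equal $\sigma$ in coordinate $i$ and zero elsewhere. Let $V$ be the superposition of these vectors given by Lemma \ref{lem:super} with parameter $\eta$, and set $X_i=\eta+V_i$. We take $\eta$ small enough, given $m$, for all the estimates below.

By Lemmas \ref{lem:B}(b) and \ref{lem:super}, $b(S)$ lies between $\max_jB(Y^j_S)$ and $\max_jB(Y^j_S)+1/k$. Hence
\begin{equation}\label{eq:pup}
r_i\le1+2/k,\qquad b(S)\le k\min\{|S|,n\}+1,
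\end{equation}
and $W(P)\le6km$ for every $P$. If $S\subseteq D_c$ and $|S|\ge n/k^2$, Chebyshev's inequality gives $\Pr[Y^c_S<(H_U-1)|S|]\le2U/|S|\le2/k$. For such $S$,
\begin{equation}\label{eq:pdown}
b(S)\ge(1-2/k)(H_U-1)|S|=(1-o(1))\,|S|\ln m.
\end{equation}

The highest value of $X_i$ is $\eta+\sigma\eta^{-k^2-i}$. Used as a price, it earns more than $\sigma$. Any other value of $X_i$ earns at most $\eta+1+U\eta<\sigma$. The three terms come from the constant $\eta$, from the segment of the district of $i$, and from segment $k^2+i$. So $p_i$ is the highest value, and $p_i/p_j\le2\eta$ whenever $i<j$.

Take a price-proportional outcome. Call a museum \emph{junior} if its consortium contains a museum with a larger index. A junior receives at most
$$r_i+2\eta\cdot6km\le1+3/k.$$
If some district has at least $n/k^2$ juniors, \eqref{eq:pdown} applied to them gives $\lambda(x)\ge(1-o(1))\ln m$.

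Otherwise there are at most $n+k^2\le2m/k^2$ juniors. The consortia with two or more members then contain at most $4m/k^2$ museums. By \eqref{eq:W} and \eqref{eq:pup},
$$
W(P)\le(kn+1)+2k\cdot\frac{4m}{k^2}+\Big(1+\frac2k\Big)m=(1+o(1))m.
$$
Some district receives at most $(1+o(1))n$, and \eqref{eq:pdown} again gives $\lambda(x)\ge(1-o(1))\ln m$.
\end{proof}

\begin{remark}
The instability of these markets is caused by the axioms. In an $L$-layered market, let the districts be consortia and divide $W(P)$ in proportion to $3a_i+H_L\nu_i$. By (L1), (L2) and (L5), the secession factor is at most $1+o(1)$. In the market of step (iii), the same holds when the districts are consortia and $W(P)$ is divided equally, since $b(S)\le(H_U+1)|S|$.
\end{remark}

A rule also affects total revenue, through the consortia it leads the museums to form. The \textbf{revenue loss} of a structure $P$ is the ratio $\max_QW(Q)/W(P)$, where $Q$ ranges over all structures.

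\begin{theorem}\label{thm:eff}
Under the constrained revenue rule, every stable structure of every market has revenue loss at most $(1+o(1))\ln\ln\ln m$. Conversely, for each large $m$ there is a market in which, under every rule satisfying demand symmetry and consortium rationality, every stable structure has revenue loss at least $(1-o(1))\ln\ln\ln m$.
\end{theorem}

\begin{proof}
Let $P$ be stable under the constrained revenue rule, with allocation $x$. For any structure $Q$, \eqref{eq:W} gives
$$
W(Q)\le b(M)+\lambda(x)x(M)+r(M)\le(\lambda(x)+2)W(P).
$$
The first assertion follows from Theorem \ref{thm:stable}(c).

For the converse, take the market of Lemma \ref{lem:layer}(b), a rule satisfying both axioms, and a stable structure $P$. Let $S$ be a subset of a block with $\nu(S)\ge1/L$, and suppose that it forms one consortium. By consortium rationality and (L4), it receives at least $\nu(S)/4$. By (L1), at most $4\nu(S)/L$ of this is ticket income. By demand symmetry the rest is divided equally. So each $i\in S$ receives at least
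$$(1/4-4/L)\nu_i\ge5\nu_i/L.$$
As $P$ is stable, some member of $S$ already receives this much. Thus \eqref{eq:H} holds, and \eqref{eq:low} gives $W(P)\le(1+o(1))L^2$. By (L5), a structure in which the districts are consortia earns at least $(1-o(1))L^2\ln L$. Finally, $\ln L\sim\ln\ln\ln m$.
\end{proof}

\begin{remark}
Consortium rationality cannot be dropped from Theorem \ref{thm:eff}. Under the rule $t_i=0$, $z_i=W(P)r_i/r(M)$, every museum wants to maximize $W$, so stable structures lose no revenue. The lower bound on secession in Theorem \ref{thm:cost} still applies to this rule.
\end{remark}

The lower bounds rely on correlation between values. Without it, the constrained revenue rule has a constant guarantee against a much larger class of deviations. Let $\Rev(T)$ be the supremum of the revenue that a group $T$ can earn by offering any menu of priced lotteries over its subsets. This covers every system of tickets and overlapping passes.

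\begin{theorem}\label{thm:ind}
Suppose that $X_1,\dots,X_m$ are independent, and let $x$ be the allocation at a stable structure of the constrained revenue rule. For each non-empty group $T$, the ratio $g=x(T)/r(T)$ is at least $1$, and
$$
\Rev(T)\le\big(1+7g^{-2/3}\big)\,x(T)\le8\,x(T).
$$
\end{theorem}

\begin{proof}
We use the core--tail bound of \citet[Lemma 6 and Proposition 3]{BILW14}. It states that, for one additive buyer with independent values,
$$
\Rev(T)\le2r(T)+\sum_{i\in T}\E[X_i\mid X_i\le r(T)].
$$
The conditioning events have positive probability, since $r_i$ is at least the lowest value of $X_i$. It follows that
\begin{equation}\label{eq:bilw}
\Rev(T)\le2r(T)+\sum_{i\in T}\E\min\{X_i,r(T)\}.
\end{equation}

The rates $\mu_i=x_i/r_i$ are at least $1$, so $g\ge1$. For $l=1,2,\dots$, let
$$S_l=\{i\in T:l\le\mu_i<l+1\},\qquad\rho_l=r(S_l),\qquad\alpha_l=\rho_l/r(T),$$
and ignore the empty classes. Then $\sum_l\alpha_l=1$ and $\sum_ll\alpha_l\le g$. By \eqref{eq:rate}, $b(S_l)\le(l+1)\rho_l$.

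Let $e_l$ be the mean of $\sum_{i\in S_l}\min\{X_i,\rho_l\}$. By independence and the bound $\Pr[X_i\ge s]\le r_i/s$, the variance of this sum is at most
$$\sum_{i\in S_l}\int_0^{\rho_l}2s\,\frac{r_i}{s}\,ds=2\rho_l^2.$$
For $d>0$, Cantelli's inequality therefore gives $b(S_l)\ge(e_l-d)\,d^2/(d^2+2\rho_l^2)$. Taking $d=(4(l+1))^{1/3}\rho_l$, we get
$$
e_l\le\rho_l\Big(l+1+\tfrac32\big(4(l+1)\big)^{1/3}\Big).
$$
By Jensen's inequality and $g+1\le2g$,
$$
\sum_le_l\le r(T)\big(g+1+3g^{1/3}\big).
$$

For $i\in S_l$, raising the truncation point from $\rho_l$ to $r(T)$ adds at most $r_i\ln(1/\alpha_l)$ to the mean. The total addition is at most $r(T)\sum_l\alpha_l\ln(1/\alpha_l)$. Among distributions on the positive integers with mean at most $g$, the geometric distribution with mean $g$ has the largest entropy, and that entropy is at most $1+\ln g$. Substituting in \eqref{eq:bilw},
$$
\frac{\Rev(T)}{r(T)}\le g+4+\ln g+3g^{1/3}\le g+7g^{1/3},
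$$
where the last step uses $g^{1/3}\ge1+\frac13\ln g$. Since $x(T)=g\,r(T)$, the proof is complete.
\end{proof}

\section{Final remarks}

The three costs have a common source. Stability protects any group whose members have similar rates, and merging $n$ such groups multiplies revenue by at most about $\ln n$. With price weights, all $m$ rates can be far apart. With equal weights, only about $\ln m$ classes of rates matter. With revenue weights, the rates that matter lie between $1$ and about $\ln m$, which leaves about $\ln\ln m$ classes. Theorem \ref{thm:cost} shows that the improvement stops there: no further information about individual demands removes the last logarithm.

The three tiers of passes and the two-stage form of the rules come from \citet{GMS24}. The closest study of participation that we know is \citet{SW13}, which is empirical. Division in proportion to stand-alone worth is a classical idea. \citet{FS88} showed that stable partitions exist when all members of a coalition rank it in the same way, and the lexicographic argument in Theorem \ref{thm:stable} is used for such games by \citet{CK22}. In our model a museum's award depends on the whole structure, and the form of the constrained rules is what lets the argument survive.

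For general games with a common ranking, \citet{CK22} show that the loss from self-organization can equal the number of players. For monotone cost-sharing games, \citet{CE15} and \citet{CEZ20} obtain the same logarithmic bound for equal and for proportional division. For pass revenues the two principles separate, and both losses are far smaller. Relaxations of the core without a fairness constraint are studied by \citet{B09} and \citet{AS15}.

Inequality \eqref{eq:merge} is a form of the weak-$L^1$ estimate of \citet{SW69}; see also \citet{K81}. Harmonic variables are discrete versions of the equal-revenue distribution, which \citet{HN17} use to exhibit logarithmic gains from bundling. \citet{BILW14} prove that, with correlated values, selling a partition can beat both separate sales and the grand bundle by a factor of order $\ln m$. Our districts rest on the same phenomenon. Theorem \ref{thm:ind} uses their bound and their variance estimate, which build on \citet{LY13}. These papers concern a single seller, so the division of revenue does not arise in them.

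Our results have limits. They concern the worst case, and the markets behind the lower bounds are far larger than any real program. The constrained rules need stand-alone revenues, which may differ from the sales observed once all tiers compete. Because values are positive, a holder visits every museum on her pass, so we give no upper bound for rules based on attendance when visitors skip museums. Additivity excludes substitution between museums. Finally, step (i) in the proof of Theorem \ref{thm:cost} uses the fact that each museum belongs to one consortium. We do not know whether overlapping consortia, an extension suggested by \citet{GMS24}, make a constant secession factor compatible with a symmetric division of each pass.

\section*{Appendix A. Lemmas}

A \textbf{harmonic variable of order $U$} is a variable $Z$ that takes each of the values $U/1,U/2,\dots,U/U$ with probability $1/U$. It satisfies
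$$
Z\ge1,\qquad B(Z)=1,\qquad\E Z=H_U,\qquad\E Z^2\le2U.
$$
Note also that $B$ is monotone and positively homogeneous.

\begin{lemma}\label{lem:B}
The function $B$ has the following properties.
\begin{itemize}
\item[(a)] $B(V_1+\dots+V_n)\le\Phi(n)\sum_lB(V_l)$.
\item[(b)] $B(V)\le\E V$, and $B(a+V)\le a+B(V)$ for every constant $a\ge0$.
\item[(c)] $B(V+V')\le B(V)+B(V')$ if $VV'=0$.
\item[(d)] $B(V+V')\le(1+\varepsilon)B(V)+(1+1/\varepsilon)B(V')$ for every $\varepsilon>0$.
\item[(e)] $B(VV')\le B(V)\,\E V'$ if $V$ and $V'$ are independent.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), we may discard the variables that are identically zero. Put $\beta_l=B(V_l)$ and $\beta=\sum_l\beta_l$. Let $\pi$ be an optimal price for the sum, $q$ the probability of a sale, and $u=\pi q/\beta$. We must show that $u\le\Phi(n)$, and we may assume $u>1$. Whenever a sale occurs, $\sum_l\min\{V_l,\pi\}\ge\pi$. Taking expectations over this event,
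$$
\pi q\le\sum_l\int_0^\pi\min\{q,\beta_l/s\}\,ds
=\sum_l\beta_l\Big(1+\ln u+\ln\frac{\beta}{\beta_l}\Big)\le\beta(1+\ln u+\ln n).
$$
Thus $u-\ln u\le1+\ln n$, which proves (a).

The first part of (b) is Markov's inequality. For the second, a price up to $a$ earns at most $a$, and a price $a+s$ with $s>0$ earns $(a+s)\Pr[V\ge s]\le a+B(V)$. In (c), $V+V'\ge\pi$ implies $V\ge\pi$ or $V'\ge\pi$. In (d), it implies $V\ge\pi/(1+\varepsilon)$ or $V'\ge\pi/(1+1/\varepsilon)$. For (e), take expectations in $\Pr[VV'\ge\pi\mid V']\le B(V)V'/\pi$.
\end{proof}

The next lemma places several populations at such different price scales that a single pass can profit from only one of them.

\begin{lemma}\label{lem:super}
Let $Y^1,\dots,Y^J$ be random vectors indexed by $M$, with $Y^j_M\le h$ for all $j$, and let $0<\eta\le1/3$. Define their superposition $V$ as follows. A visitor belongs to segment $j$ with probability $\eta^j$, and then $V$ is distributed as $\eta^{-j}Y^j$. With the remaining probability, which is at least $1/2$, $V=0$. Then, for every $S\subseteq M$,
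$$
\max_jB(Y^j_S)\le B(V_S)\le\max_jB(Y^j_S)+2\eta h.
$$
\end{lemma}

\begin{proof}
The best price for segment $j$ collects exactly $B(Y^j_S)$ from it, which gives the first inequality. Now let $\pi>0$ be a price at which someone buys, and let $j$ be the first index with $\pi\le h\eta^{-j}$. Earlier segments do not buy. Segment $j$ pays at most $B(Y^j_S)$. Later segments pay at most $h\eta^{-j}\sum_{j'>j}\eta^{j'}\le2\eta h$.
\end{proof}

\begin{lemma}\label{lem:layer}
For every sufficiently large $m$ there exist:
\begin{itemize}
\item[(a)] an $L$-layered market with $m$ museums and $\ln L\sim\ln\ln m$;
\item[(b)] an $L$-layered market with $m$ museums and $\ln L\sim\ln\ln\ln m$, in which all non-fillers have identical demand.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Sizes.} Given $L$, let $U=L^{2L}$ in case (a) and $U=3^{L^{3L+1}}$ in case (b). Set
$$n_l=UL^{4+3(L-l)}.$$
The districts contain $m_0(L)=L\sum_ln_l$ museums, and $U\le m_0(L)\le2UL^{3L+2}$. Hence $\ln\ln m_0(L)\sim\ln L$ in case (a), and $\ln\ln\ln m_0(L)\sim\ln L$ in case (b). Choose $L$ with $m_0(L)\le m<m_0(L+1)$, and let the other $m-m_0(L)$ museums be fillers. Then $L$ has the stated growth.

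\medskip
\emph{One district.} Let $(F_1,\dots,F_L)$ be a uniformly random permutation of $(L/1,\dots,L/L)$. Each $F_l$ is harmonic of order $L$, and $\sum_lF_l=LH_L$. Let the variables $Z_i$ be harmonic of order $U$, independent of each other and of $F$. Define $Y^c$ to be zero outside $D_c$, and
$$
Y^c_i=\frac{\nu_iF_lZ_i}{H_U}\qquad\text{for $i\in D_c$ of level $l$.}
$$
By Lemma \ref{lem:B}(b) and (e), for every $S$ and $i$,
\begin{equation}\label{eq:Y1}
B(Y^c_S)\le H_L\,\nu(S\cap D_c),\qquad B(Y^c_i)\le\nu_iH_L/H_U.
\end{equation}

Let $S$ lie in the block of level $l$ of $D_c$. Then $Y^c_S=F_lG_S$, where $G_S=\sum_{i\in S}\nu_iZ_i/H_U$. This variable has mean $\nu(S)$ and variance at most $2U\nu(S)/n_l\le2\nu(S)/L^4$. If $\nu(S)\ge1/L$, Chebyshev's inequality gives $\Pr[G_S<\nu(S)/2]\le8/L^3\le1/2$. Using Lemma \ref{lem:B}(e) for the first bound and $F_l\ge1$ for the second,
\begin{equation}\label{eq:Y2}
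B(Y^c_S)\le\nu(S),\qquad\text{and}\qquad B(Y^c_S)\ge\nu(S)/4\ \text{ if }\nu(S)\ge1/L.
\end{equation}
If $S$ is a whole block, $\Pr[G_S<1-1/L]\le2/L^2$. So, with probability at least $1-2/L$, all blocks $S$ of $D_c$ have $G_S\ge1-1/L$. In that event $Y^c_{D_c}\ge(1-1/L)LH_L$. Therefore
\begin{equation}\label{eq:Y3}
B(Y^c_{D_c})\ge(1-3/L)LH_L.
\end{equation}

\medskip
\emph{The market.} For non-fillers, let $a_i=\nu_i/L$ in case (a) and $a_i=1/(Ln_1)$ in case (b). For fillers, choose positive numbers $a_i$ with sum at most $1$. In both cases $a_i\le\nu_i/L$ for non-fillers, so $a(M)\le L+1$. Let $V$ be the superposition of $Y^1,\dots,Y^L$ from Lemma \ref{lem:super}, with $\eta$ so small that $2\eta h\le\min_ia_i$ and $mL^2\eta\le1/2$. Put
$$X_i=a_i+V_i+V'_i,$$
where $V'$ is defined as follows.

In case (a), $V'=0$. Here $H_U\ge2L\ln L\ge LH_L$, so \eqref{eq:Y1} gives $B(Y^c_i)\le a_i$.

In case (b), $V'$ makes the demands identical. For each non-filler $i$ and each block that does not contain $i$, take a separate segment from the visitors with $V=0$. If the block lies in $D_c$, give this segment mass $\eta^c$. On it, let $V'_i$ be distributed as $\eta^{-c}Y^c_j$, where $j$ is any member of that block, and let the other coordinates of $V'$ vanish. Outside these segments, $V'=0$. There is room for them, as their total mass is at most $mL^2\eta\le1/2$.

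For each of the $L^2$ blocks, the variable $V_i+V'_i$ now has exactly one segment with the mass and distribution associated with that block, and it is zero elsewhere. So all non-fillers have identical demand. Moreover, by Lemma \ref{lem:B}(c) and \eqref{eq:Y1}, for a non-filler $i$ both $B(V'_i)$ and $B(Y^c_i)$ are at most
$$
L^2\,\frac{H_L}{n_LH_U}\le\frac{L^3}{n_LL^{3L+1}}=\frac1{Ln_1}=a_i.
$$

\medskip
\emph{Verification.} In both cases the variables $V_S$ and $V'_i$, $i\in S$, are positive on disjoint events, and $B(V'_i)\le a_i$. By Lemma \ref{lem:B}(b), (c) and Lemma \ref{lem:super}, every non-empty $S$ satisfies
\begin{equation}\label{eq:final}
\max_cB(Y^c_S)\le b(S)\le3a(S)+\max_cB(Y^c_S).
\end{equation}
For $S=\{i\}$ this gives $r_i\le4a_i$, which completes (L1). Properties (L2), (L4) and (L5) follow from \eqref{eq:final} together with \eqref{eq:Y1}, \eqref{eq:Y2} and \eqref{eq:Y3}, respectively. For (L3), note that $S'\cap D_c$ lies in one block. Lemma \ref{lem:B}(d) with $\varepsilon=L^{-1/2}$, combined with \eqref{eq:Y1} and \eqref{eq:Y2}, gives for every $c$
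$$
B(Y^c_S)\le(1+L^{-1/2})\,\nu(S')+(1+\sqrt L)\,H_L\,\nu(S\setminus S').
$$
Substituting in \eqref{eq:final} proves (L3).
\end{proof}

\end{document}
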